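\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage{hyperref}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\SPD}{\mathcal{P}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\Mis}{\operatorname{Mis}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\hfill$\square$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Provably Accurate Tangent Space Classification without a Reference Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data in a curved space is often classified by mapping it to the tangent space at a reference point and applying a Euclidean method there. Training is convex only after the reference point has been fixed, so the point is usually chosen by a heuristic or by local search. We study what it costs not to know it. For Poincar\'e balls, and for products of Poincar\'e balls and Euclidean spaces, we show that the logarithmic maps at \emph{all} reference points are bounded affine images of one feature map with a closed-form kernel. A single convex soft-margin SVM therefore competes with the Poincar\'e SVM at the best reference point. At radius $r$ and curvature at least $-c$, the squared feature norm exceeds its Euclidean value by a factor $O(1+\sqrt c\,r)$ in every dimension, and this factor is optimal. We then find the limits of the approach. On every symmetric space of nonpositive curvature, the mistake bound for an unknown reference point is independent of dimension and rank. On positive definite matrices, however, it is exponential in the radius, no dimension-free feature map exists, and learning is cryptographically hard. Without symmetry there is no dimension-free bound, even when the curvature is arbitrarily close to $-1$.
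\end{abstract}

\section{Introduction}
Spaces of nonpositive curvature are now standard domains for data. Hierarchies are embedded in hyperbolic spaces~\cite{sarkar,nickel}, heterogeneous graphs in products of spaces of different curvatures~\cite{gu}, and covariance descriptors lie in the manifold of symmetric positive definite (SPD) matrices~\cite{barachant}. In each case one can imitate an affine function by choosing a \emph{reference point} $p$ and a tangent vector $w$ at $p$, and using the score
\begin{equation}\label{eq:score}
 f_{p,w}(x)=\ip{\log_p(x)}{w}_p .
\end{equation}

Chien, Pan, Tabaghi and Milenkovic~\cite{chien} used tangent spaces to carry the perceptron and the support vector machine (SVM) over to the Poincar\'e ball, along with their guarantees. The guarantees assume that $p$ is given. Since~\eqref{eq:score} is nonlinear in $p$, they estimate it separately, from the convex hulls of the two classes. Nothing is proved about the loss of the resulting SVM relative to the best reference point. In Euclidean space the difficulty disappears, because the reference point is only a bias term. This leads to the question we address: In which curved spaces can one learn as well as with the best reference point, efficiently and with guarantees that do not depend on the dimension?

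Our main result is that this is possible in hyperbolic spaces and their products. These spaces have what we call a \emph{universal tangent space}: a map $\Phi$ into a Hilbert space such that
\begin{equation}\label{eq:universal}
 \log_p(x)=\log_p(o)+T_p\Phi(x)
\end{equation}
for all $x$ and $p$, where $o$ is the origin and the $T_p$ are uniformly bounded linear maps. The identity is exact, and inner products of features take linear time to evaluate. In curvature $-1$ the feature norm at a large distance $r$ from the origin is $O(r^{3/2})$, whereas hyperboloid coordinates have norm of order $e^r$. We show that $r^{3/2}$ cannot be improved. Because~\eqref{eq:universal} reproduces the scores and not only their signs, it applies to overlapping classes and to any convex loss.

The score~\eqref{eq:score} makes sense on any Hadamard manifold, so one may hope that the same holds there. We show that there are three different regimes, summarized in Table~\ref{tab:summary}. In particular, on SPD matrices a problem that the perceptron solves in polynomial time when $p$ is given becomes as hard as factoring when $p$ is hidden, although polynomially many examples still suffice.

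\begin{table}[t]
\setlength{\tabcolsep}{3pt}
\centering\scriptsize
\caption{Dimension-free mistake bounds for an unknown reference point, at radius $r$, margin $\varepsilon$ and curvature at least $-c$. For a known reference point, $4r^2/\varepsilon^2$ holds in every row.}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Space & Mistakes & Computation\\ \midrule
Poincar\'e balls, products & $O((1+\sqrt c\,r)\,r^2/\varepsilon^2)$ & one explicit kernel\\
Symmetric spaces & $O(e^{O(\sqrt c\,r)}\,r^2/\varepsilon^2)$ & hard for SPD matrices\\
Curvature close to $-1$ & no such bound & \\ \bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} reviews the geometry, constructs the universal tangent space and derives a perceptron and an SVM from it. Section~\ref{sec:beyond} treats symmetric spaces and general Hadamard manifolds. The remaining proofs are in the Appendix.

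\section{Relevance and Related Work}\label{sec:related}
Poincar\'e hyperplanes were introduced for neural networks in~\cite{ganea}, and~\eqref{eq:score} is the score of the Poincar\'e SVM of~\cite{chien}. Tabaghi et al.~\cite{tabaghi} take its sign as the definition of a linear classifier on a Riemannian manifold. For product spaces they then analyze a different score, which combines signed distances in the factors. The functions~\eqref{eq:score}, with trainable reference points, are also the logits of Riemannian multinomial logistic regression~\cite{rmlr}. Supervised selection of a reference point for SPD matrices was proposed in~\cite{yger}. We know of no earlier dimension-free guarantee relative to the best pair $(p,w)$ for the soft-margin Poincar\'e SVM or for affine-invariant SPD classifiers.

A second line of work measures the margin by the geodesic distance to the decision boundary. It includes the nonconvex SVM of~\cite{cho}, its reparametrization~\cite{mishne} and its relaxations~\cite{yang}. For separable data in one hyperbolic space, a perceptron in hyperboloid coordinates needs no reference point~\cite{tabaghi,pan}. Its bound involves the Euclidean norms of those coordinates and is therefore exponential in the radius. We measure the margin in the tangent space, as the SVM of~\cite{chien} and the classifiers of~\cite{rmlr} do. The two notions are compared in Section~\ref{sec:perceptron}.

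The building blocks of our kernel are classical. Positivity properties of $\log\cosh d$ go back to Faraut and Harzallah~\cite{faraut}. We also use the Drury--Arveson space~\cite{arveson}, which has recently been used to design kernels for hyperbolic data~\cite{adaptive}. What is new is a kernel whose function space contains all the scores~\eqref{eq:score}, with a sharp norm bound.

Finally, Ashlagi et al.~\cite{ashlagi} ask which metric spaces allow margin-based learning with distance functions, and whether learnability always comes from a linear embedding. They construct spaces that are not learnable and learnable classes that have no such embedding. Section~\ref{sec:beyond} exhibits related phenomena for the scores~\eqref{eq:score} on Riemannian manifolds. Its proofs use Gaussian perturbation as in PAC-Bayesian margin bounds~\cite{langford}, a limiting argument of Schoenberg~\cite{schoenberg}, and the hardness of learning automata~\cite{kearns}.

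\section{Classification without a Reference Point}\label{sec:main}
We first fix the learning problem and the notation. The letter $C$ denotes absolute constants.

\textbf{Tangent space classifiers.} Let $M$ be a Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. The map $\log_p:M\to T_pM$ is defined everywhere, and $\|\log_p(x)\|_p=d(p,x)$. If $\partial_w$ denotes the derivative with respect to $p$ in the direction $w$, then
\begin{equation}\label{eq:gradient}
 f_{p,w}(x)=-\tfrac12\,\partial_w\,d(p,x)^2 .
\end{equation}
Fix an origin $o$, and let $\ball_r$ be the closed ball of radius $r>0$ around it. For separable data $(x_i,y_i)$ with $y_i\in\{\pm1\}$ we use the following assumption.

\begin{assumption}\label{asp:margin}
All $x_i$ lie in $\ball_r$. There are $p\in\ball_r$ and $w\in T_pM$ with $\|w\|_p\le1$ such that $y_if_{p,w}(x_i)\ge\varepsilon$ for all $i$.
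\end{assumption}

If $p$ is known, the perceptron in $T_pM$ makes at most $4r^2/\varepsilon^2$ mistakes~\cite{novikoff}. We write $\Mis(M,r,\varepsilon)$ for the best worst-case number of mistakes of a deterministic online learner that knows neither $p$ nor $w$.

A \emph{universal tangent space} for $\ball_r$ consists of a map $\Phi$ from $\ball_r$ to a Hilbert space $\mathcal H$ and linear maps $T_p:\mathcal H\to T_pM$ that satisfy~\eqref{eq:universal} for all $x,p\in\ball_r$. Its \emph{size} is $\sup_p\|T_p\|\cdot\sup_x\|\Phi(x)\|$. Taking $p=o$ shows that the size is at least $r$. In Euclidean space this value is attained by $\Phi(x)=x$.

\textbf{Kernels.} For a positive semidefinite kernel $K$, let $\|\cdot\|_K$ be the norm of its reproducing kernel Hilbert space. We use the following standard facts~\cite{aronszajn}. If $K(x,x')=\ip{\Psi(x)}{\Psi(x')}$ and $f=\ip{\theta}{\Psi(\cdot)}$, then $\|f\|_K\le\|\theta\|$. Moreover,
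\begin{align*}
 \|f+g\|_{K+K'}^2&\le\|f\|_K^2+\|g\|_{K'}^2,\\
 \|fg\|_{KK'}&\le\|f\|_K\|g\|_{K'} .
\end{align*}

\textbf{The Poincar\'e ball model.} The ball $\B^n_c=\{x\in\R^n:c\|x\|^2<1\}$ with length element $2\|dx\|/(1-c\|x\|^2)$ has curvature $-c$. We write $\B^n=\B_1^n$ and take $o=0$. For $x,x'\in\B^n$ put
\begin{gather*}
 k_x=\frac{2x}{1+\|x\|^2},\qquad u_x=\log\frac{1+\|x\|^2}{1-\|x\|^2},\\
 G(x,x')=-\log(1-\ip{k_x}{k_{x'}})=\sum_{m\ge1}\frac{\ip{k_x}{k_{x'}}^m}{m}.
\end{gather*}
The vector $k_x$ represents $x$ in the Klein model. We have $\|k_x\|=\tanh d(0,x)$, $u_x=\log\cosh d(0,x)$ and $G(x,x)=2u_x$. The hyperbolic law of cosines reads
\begin{equation}\label{eq:cosine}
 \cosh d(x,x')=e^{u_x+u_{x'}}\,(1-\ip{k_x}{k_{x'}}).
\end{equation}

\subsection{A universal tangent space for Poincar\'e balls}
Let $\widetilde K=K_1+K_2+K_3$, where
\begin{align*}
 K_1(x,x')&=(1+u_xu_{x'})\,(1+G(x,x')),\\
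 K_2(x,x')&=(1+G(x,x'))^3,\\
 K_3(x,x')&=\frac{(1+\min\{u_x,u_{x'}\})^3}{\cosh d(x,x')} .
\end{align*}
We center this kernel at the origin by setting
\[
 K_{\B}(x,x')=\widetilde K(x,x')-\widetilde K(x,0)-\widetilde K(0,x')+\widetilde K(0,0).
\]
Now consider a Riemannian product
\begin{equation}\label{eq:product}
 M=\R^{n_0}\times\B^{n_1}_{c_1}\times\dots\times\B^{n_J}_{c_J},\qquad 0<c_j\le c,
\end{equation}
of total dimension $n$. Its kernel is
\[
 K(x,x')=\ip{x_0}{x_0'}+\sum_{j=1}^J\frac1{c_j}K_{\B}(\sqrt{c_j}\,x_j,\sqrt{c_j}\,x_j'),
\]
where the subscripts denote components. One evaluation takes $O(n)$ arithmetic operations and logarithms.

\begin{theorem}\label{thm:universal}
There is an absolute constant $C_0$ with the following property. For every space~\eqref{eq:product}, the kernel $K$ has a feature map $\Phi:M\to\mathcal H$ with
\begin{equation}\label{eq:featurenorm}
 \|\Phi(x)\|^2\le23\,d(o,x)^2\,\bigl(1+\sqrt c\,d(o,x)\bigr),
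\end{equation}
and there are linear maps $T_p:\mathcal H\to T_pM$ with $\|T_p\|\le C_0$ such that~\eqref{eq:universal} holds for all $x,p\in M$.
\end{theorem}

The idea is to replace $d$ in~\eqref{eq:gradient} by $\log(2\cosh d)$, whose variables are separated by~\eqref{eq:cosine}. The kernels $K_1$ and $K_2$ account for the resulting terms, and $K_3$ accounts for the error. We need two lemmas about $\B^n$.

\begin{lemma}\label{lma:velocity}
Let $w$ be a unit tangent vector at $p$, let $q=k_p$, and put $\pi_m=\|\partial_w(q^{\otimes m})\|^2/m$. Then $|\partial_wu_p|\le1$ and $\sum_{m\ge1}\pi_m=1$. Moreover, $\pi_m\le e^{-2u_p}$ whenever $m\le e^{2u_p}$.
\end{lemma}

\textbf{Proof. }Let $b=d(0,p)$, $\beta=\tanh b$ and $\delta=1-\beta^2=e^{-2u_p}$. Write $q=\beta\eta$ for a unit vector $\eta$, and let $\vartheta$ be the angle between $w$ and $\eta$. Then $\partial_wu_p=\beta\cos\vartheta$. The component of $\partial_wq$ along $\eta$ is $\delta\cos\vartheta$, and the orthogonal component has length $\sqrt\delta\sin\vartheta$. By the product rule,
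\[
 \pi_m=\beta^{2m-2}\,(m\delta^2\cos^2\vartheta+\delta\sin^2\vartheta).
\]
This is at most $\delta$ if $m\delta\le1$. It sums to $1$ because $\sum_m\beta^{2m-2}=\delta^{-1}$ and $\sum_mm\beta^{2m-2}=\delta^{-2}$. \done

The function
\begin{equation}\label{eq:F}
 F(s)=\int_0^\infty\frac{d\tau}{s+\cosh\tau}
\end{equation}
is holomorphic outside $(-\infty,-1]$. Direct integration gives $F(\cosh d)=d/\sinh d$.

\begin{lemma}\label{lma:remainder}
Let $R(s)=s^2F(s)-s\log(2s)$. There is an absolute constant $C_R$ such that $|R(s)|\le C_R$ and $|sR'(s)|\le C_R$ whenever $\operatorname{Re}s>0$.
\end{lemma}

\textbf{Proof. }Consider the sector $|\arg s|<3\pi/4$. For $|s|\le2$ both terms of $R$ are bounded there. For $|s|>2$, analytic continuation from the real axis gives
\[
 F(s)=\frac{\log s+\log\bigl(1+\sqrt{1-s^{-2}}\bigr)}{s\sqrt{1-s^{-2}}},
\]
so $R(s)=O(|s|^{-1}\log|s|)$. Thus $R$ is bounded on the sector. If $\operatorname{Re}s>0$, the disk of radius $|s|/2$ around $s$ lies in the sector, and Cauchy's estimate bounds $sR'(s)$. \done

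\textbf{Proof of Theorem~\ref{thm:universal}. }We begin with $M=\B^n$. Fix $p$ and a unit vector $w$, and keep the notation $q=k_p=\beta\eta$. Put $s=\cosh d(p,x)$ and $\ell=u_p-G(x,p)$, so that $\log s=u_x+\ell$. By~\eqref{eq:gradient}, $f_{p,w}=-F(s)\,\partial_ws$. Substituting $F(s)=\log(2s)/s+R(s)/s^2$ gives
\begin{equation}\label{eq:split}
 f_{p,w}=-f_1-f_2+f_3,
\end{equation}
where the three functions of $x$ are
\begin{gather*}
 f_1=(\log2+u_x)\,\partial_w\ell,\qquad f_2=\partial_w(\ell^2/2),\\
 f_3=R(s)\,\partial_w(1/s).
\end{gather*}
All series below may be differentiated termwise, since $\beta<1$.

\emph{The first term.} We have
\[
 \partial_w\ell=\partial_wu_p-\sum_{m\ge1}\ip{\frac{k_x^{\otimes m}}{\sqrt m}}{\frac{\partial_w(q^{\otimes m})}{\sqrt m}} .
\]
By Lemma~\ref{lma:velocity}, $\|\partial_w\ell\|^2_{1+G}\le2$. The function $\log2+u_x$ has squared norm at most $2$ for the kernel $1+u_xu_{x'}$. Hence $\|f_1\|_{K_1}^2\le4$.

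\emph{The second term.} Let $H_m=\sum_{j\le m}1/j$ and $H_m^{(2)}=\sum_{j\le m}1/j^2$. Regard $G$ as a power series in $z=\ip{k_x}{k_{x'}}$. For $m\ge1$, the coefficient of $z^m$ in $G^2$ is $2H_{m-1}/m$. The derivative of $(1+G)^3$ is $3(1+G)^2/(1-z)$, so the coefficient of $z^m$ in $K_2$ is
\[
 \frac3m\bigl(1+2H_{m-1}+H_{m-1}^2-H_{m-1}^{(2)}\bigr)\ge\frac{H_m^2}{m}.
\]
It therefore suffices to represent $f_2-f_2(0)$ with the features $H_mk_x^{\otimes m}/\sqrt m$. From
\[
 \frac{\ell^2}2=\frac{u_p^2}2+\sum_{m\ge1}\frac{H_{m-1}-u_p}{m}\ip{k_x}{q}^m
\]
we see that its coefficients are $\theta_m+\theta_m'$, where
\[
 \theta_m=-\frac{(\partial_wu_p)\,q^{\otimes m}}{H_m\sqrt m},\quad
 \theta_m'=\frac{H_{m-1}-u_p}{H_m}\,\frac{\partial_w(q^{\otimes m})}{\sqrt m}.
\]
For $m\ge2$ we have $1/(mH_m^2)\le1/H_{m-1}-1/H_m$, so $\sum_m\|\theta_m\|^2\le2$. The ratio $|H_{m-1}-u_p|/H_m$ is at most $\max\{1,u_p/H_m\}$, and $H_m\ge u_p$ when $m\ge e^{u_p}$. Lemma~\ref{lma:velocity} now gives
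\[
 \sum_m\|\theta'_m\|^2\le1+u_p^2\sum_{m<e^{u_p}}\pi_m\le1+u_p^2e^{-u_p}\le2 .
\]
Hence $\|f_2-f_2(0)\|_{K_2}^2\le8$.

\emph{The third term.} Let $\mathcal A$ be the Drury--Arveson space, whose kernel on the open unit ball of $\R^n$ is $1/(1-\ip{k}{k'})$. Define $\Psi(x)=e^{-u_x}/(1-\ip{\cdot}{k_x})\in\mathcal A$. By~\eqref{eq:cosine},
\[
 \ip{\Psi(x)}{\Psi(x')}=1/\cosh d(x,x').
\]
Let $g=\partial_w\Psi(p)$. Then $\partial_w(1/s)=\ip{g}{\Psi(x)}=e^{-u_x}g(k_x)$. Moving $p$ along a geodesic shows that $\|g\|^2=-\operatorname{sech}''(0)=1$.

Let $Z$ be multiplication by $\ip{\cdot}{\eta}$ on $\mathcal A$. In terms of the features $k^{\otimes m}$ it tensors each coefficient with $\eta$, so $\|Z\|\le1$. Von Neumann's inequality~\cite{vonneumann} states that $\|\psi(Z)\|\le\max_{|z|\le1}|\psi(z)|$ for every contraction $Z$ on a Hilbert space and every $\psi$ holomorphic near the closed unit disk. We apply it to
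\[
 \psi_t(z)=R\bigl(e^{t+u_p}(1-\beta z)\bigr),\qquad t\ge0,
\]
and to $\partial_t\psi_t$. These functions have real Taylor coefficients, and the argument of $R$ has positive real part for $|z|\le1$. By Lemma~\ref{lma:remainder}, the $C^1$ path $g_t=\psi_t(Z)g$ satisfies $\|g_t\|\le C_R$ and $\|\dot g_t\|\le C_R$. Since $\psi_{u_x}(\ip{k_x}{\eta})=R(s)$, we have $f_3(x)=\ip{g_{u_x}}{\Psi(x)}$, that is,
\[
 f_3(x)=\ip{g_0}{\Psi(x)}+\int_0^{u_x}\ip{\dot g_t}{\Psi(x)}dt .
\]
The kernel $K_3$ has the feature map
\[
 x\mapsto\Bigl(\Psi(x),\ t\mapsto\sqrt3\,(1+t)\,\mathbf 1_{t\le u_x}\Psi(x)\Bigr)
\]
into $\mathcal A\oplus L^2([0,\infty);\mathcal A)$. Therefore
\[
 \|f_3\|_{K_3}^2\le\|g_0\|^2+\int_0^\infty\frac{\|\dot g_t\|^2}{3(1+t)^2}\,dt\le\tfrac43C_R^2 .
\]

\emph{Combining the terms.} The function $h_w=f_{p,w}+f_2(0)$ depends linearly on $w$. By~\eqref{eq:split} and the three estimates, $\|h_w\|_{\widetilde K}\le C_0\|w\|_p$ with $C_0^2=12+\frac43C_R^2$. Let $\Phi(x)=\widetilde K(\cdot,x)-\widetilde K(\cdot,0)$, which is a feature map of $K_\B$. Then $\ip{h_w}{\Phi(x)}=f_{p,w}(x)-f_{p,w}(0)$ for every $w$. So~\eqref{eq:universal} holds with $T_p$ the adjoint of $w\mapsto h_w$.

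For $a=d(0,x)$ we have $u=u_x\le\min\{a,a^2/2\}$, and
\begin{align*}
 \|\Phi(x)\|^2&=(1+u^2)(1+2u)+(1+2u)^3\\
 &\qquad+(1+u)^3-1-2e^{-u}\\
 &\le13u+16u^2+11u^3\le23a^2(1+a).
\end{align*}
This proves the theorem for $\B^n$.

The map $x\mapsto\sqrt{c_j}\,x$ from $\B^{n_j}_{c_j}$ to $\B^{n_j}$ multiplies lengths by $\sqrt{c_j}$, so $\Phi(\sqrt{c_j}\,x)/\sqrt{c_j}$ serves for that factor. The identity map serves for $\R^{n_0}$. In a product, logarithmic maps act factor by factor and squared distances add. The direct sums of the feature maps and of the operators thus have the required properties. \done

The growth in~\eqref{eq:featurenorm} is optimal already in the Poincar\'e disk.

\begin{theorem}\label{thm:sharp}
Every universal tangent space for $\ball_r\subset\B^2_c$ has size at least $r\sqrt{1+\sqrt c\,r}\,/C$.
\end{theorem}

\subsection{Reference-free perceptron}\label{sec:perceptron}
For the rest of this section, $M$ is a space~\eqref{eq:product}. Put
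\[
 K_r=r^2+K,\quad C_1^2=1+C_0^2,\quad L^2=24r^2(1+\sqrt c\,r).
\]
The kernel $K_r$ has the feature map $(r,\Phi(x))$. By Theorem~\ref{thm:universal}, $f_{p,w}$ is represented by the vector $(f_{p,w}(o)/r,\,T_p^*w)$. For $x,p\in\ball_r$ we have $|f_{p,w}(o)|\le r\|w\|_p$, so
\begin{equation}\label{eq:containment}
 \|f_{p,w}\|_{K_r}\le C_1\|w\|_p,\qquad K_r(x,x)\le L^2 .
\end{equation}
The perceptron starts from $h=0$ and predicts with the sign of $h$. Whenever $y_ih(x_i)\le0$, it performs the update
\begin{equation}\label{eq:update}
 h\leftarrow h+y_iK_r(\cdot,x_i).
\end{equation}

\begin{theorem}\label{thm:perceptron}
Under Assumption~\ref{asp:margin}, the rule~\eqref{eq:update} makes at most $24C_1^2(1+\sqrt c\,r)\,r^2/\varepsilon^2$ updates.
\end{theorem}

\textbf{Proof. }This is Novikoff's argument. After $k$ updates, $\ip{h}{f_{p,w}}_{K_r}\ge k\varepsilon$ and $\|h\|_{K_r}^2\le kL^2$. By~\eqref{eq:containment}, $k\varepsilon\le C_1L\sqrt k$. \done

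To compare with~\cite{chien}, suppose that $M=\B^n$ and that the data is only known to have geodesic margin $\gamma$. For unit $w$, the hyperbolic sine of the distance from $x$ to the hyperplane is $|f_{p,w}(x)|\sinh(d)/d$, where $d=d(p,x)\le2r$. So Assumption~\ref{asp:margin} holds with $\varepsilon=2r\sinh(\gamma)/\sinh(2r)$, and we make $O((1+r)\sinh^2(2r)/\sinh^2\gamma)$ updates. Up to the factor $O(1+r)$, this is the bound of~\cite{chien} for a known reference point on the boundary of $\ball_r$.

\subsection{Reference-free SVM}
We now drop the separability assumption. Given $N$ labeled points in $\ball_r$ and a norm budget $\Lambda>0$, consider the convex program
\begin{equation}\label{eq:svm}
 \min_{\|h\|_{K_r}\le C_1\Lambda}\ \frac1N\sum_{i=1}^N\max\{0,1-y_ih(x_i)\}.
\end{equation}
It has a solution $\hat h=\sum_i\alpha_iK_r(\cdot,x_i)$, so it is an ordinary kernel SVM in $N$ variables.

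\begin{theorem}\label{thm:svm}
The training hinge loss of $\hat h$ is at most that of every $f_{p,w}$ with $p\in\ball_r$ and $\|w\|_p\le\Lambda$. Suppose that the examples are drawn independently from any distribution on $\ball_r\times\{\pm1\}$, and let $\mathcal L$ be the expected hinge loss. Then
\[
 \mathbb E\,\mathcal L(\hat h)\le\inf_{p\in\ball_r,\ \|w\|_p\le\Lambda}\mathcal L(f_{p,w})+C\Lambda r\sqrt{\frac{1+\sqrt c\,r}{N}} .
\]
The same risk bound is attained in $O(N^2n)$ operations by one pass of averaged stochastic subgradient descent.
\end{theorem}

\textbf{Proof. }By~\eqref{eq:containment}, every such $f_{p,w}$ is feasible for~\eqref{eq:svm}. The feasible set has Rademacher complexity at most $C_1\Lambda L/\sqrt N$, and the hinge loss is $1$-Lipschitz. The expected excess risk over this set is therefore at most $2C_1\Lambda L/\sqrt N$~\cite[Ch.~26]{ssbd}. The stochastic subgradients have norm at most $L$, so $N$ steps give excess risk at most $C_1\Lambda L/\sqrt N$~\cite[Ch.~14]{ssbd}. Each step uses at most $N$ kernel evaluations. \done

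The learned function need not itself be of the form~\eqref{eq:score}. The containment~\eqref{eq:containment} applies equally to other convex losses, and to multiclass models such as~\cite{rmlr} in which every class has its own reference point.

\section{Classification beyond Hyperbolic Spaces}\label{sec:beyond}

\subsection{Symmetric spaces}
Let $\SPD_n$ be the manifold of $n\times n$ SPD matrices with the affine-invariant metric $\ip{U}{V}_P=\tr(P^{-1}UP^{-1}V)$ and origin $I$. Then $d(I,X)=\|\log X\|_F$. For a tangent vector $V$ at $P$, put $W=P^{-1/2}VP^{-1/2}$, so that $\|V\|_P=\|W\|_F$. The score is
\begin{align}
 f_{P,V}(X)&=\tr\bigl(W\log(P^{-1/2}XP^{-1/2})\bigr)\nonumber\\
 &=\int_0^\infty\Bigl(\frac{\tr W}{1+t}-\tr\bigl(V(X+tP)^{-1}\bigr)\Bigr)dt,\label{eq:resolvent}
\end{align}
because $\log\lambda=\int_0^\infty((1+t)^{-1}-(\lambda+t)^{-1})\,dt$.

\begin{theorem}\label{thm:symmetric}
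Let $M$ be a simply connected Riemannian symmetric space with sectional curvatures in $[-c,0]$, where $c>0$. Then
\[
 \Mis(M,r,\varepsilon)\le C\,e^{C\sqrt c\,r}\,r^2/\varepsilon^2 .
\]
If $M=\SPD_n$ and the eigenvalues of the data and of the reference point are known to lie in $[1/\kappa,\kappa]$, then $C\kappa^{24}(1+r^4)\,r^2/\varepsilon^2$ mistakes suffice.
\end{theorem}

The theorem covers complex hyperbolic spaces, Siegel spaces and arbitrary products, with constants independent of dimension and rank. For $\sqrt c\,r\le1$ it matches the Euclidean bound up to a constant. Its proof replaces linearity in the parameters by a weaker property, which also underlies vector contraction inequalities~\cite{maurer}.

\begin{lemma}\label{lma:gaussian}
Let $\mathcal F$ be a class of real functions. Suppose that each $f\in\mathcal F$ is assigned a vector $\theta_f$ in a Hilbert space, and each input $x$ a linear operator $\Gamma_x$, such that
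\[
 |f(x)-f'(x)|\le\|\Gamma_x(\theta_f-\theta_{f'})\|\quad\text{for all }f,f'\in\mathcal F.
\]
If $\|\theta_f\|\le a$ and every $\Gamma_x$ has Hilbert--Schmidt norm at most $b$, then $\mathcal F$ can be learned at margin $\varepsilon$ with at most $64a^2b^2/\varepsilon^2$ mistakes.
\end{lemma}

\textbf{Proof. }The optimal mistake bound equals the largest depth of a shattered tree~\cite{littlestone}, also for partial concepts such as margin classifiers~\cite{alon}. A shattered tree of depth $T$ consists of inputs $x_t=x_t(\sigma_1,\dots,\sigma_{t-1})$ and functions $f_\sigma\in\mathcal F$, $\sigma\in\{\pm1\}^T$, with $\sigma_tf_\sigma(x_t)\ge\varepsilon$ for all $t$. Write $\theta_\sigma$ for the vector of $f_\sigma$.

Draw $\sigma$ uniformly, and let $g$ be an independent standard Gaussian vector in the span of all the $\theta_\sigma$. Put $Y=\theta_\sigma+\lambda g$ with $\lambda=\varepsilon/(4b)$. Comparing the conditional laws of $Y$ with the law of $\lambda g$ bounds the mutual information, in nats, by
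\[
 I(\sigma;Y)\le a^2/(2\lambda^2)=8a^2b^2/\varepsilon^2 .
\]
Given $Y$ and $\sigma_1,\dots,\sigma_{t-1}$, choose $\sigma'$ to minimize $\|\Gamma_{x_t}(Y-\theta_{\sigma'})\|$, and guess that $\sigma_t$ is the sign of $f_{\sigma'}(x_t)$. We have $|f_{\sigma'}(x_t)-f_\sigma(x_t)|\le2\lambda\|\Gamma_{x_t}g\|$. A wrong guess thus requires $\|\Gamma_{x_t}g\|\ge2b$, which has probability at most $1/4$ by Markov's inequality. By Fano's inequality, the conditional entropy of $\sigma_t$ is at most the binary entropy of $1/4$, which is less than $\log2-1/8$. The chain rule gives $I(\sigma;Y)\ge T/8$, and the lemma follows. \done

The Appendix verifies the hypothesis for $\SPD_n$ and reduces all other symmetric spaces to this case.

\subsection{Lower bounds for SPD matrices}
Theorem~\ref{thm:symmetric} is weaker than the results of Section~\ref{sec:main} in three ways. Its bound is exponential in $r$, it supplies no kernel, and it supplies no efficient algorithm. All three losses are necessary.

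\begin{theorem}\label{thm:spdlower}
(i) Let $0<\varepsilon\le1/2$ and $N=\lfloor\sinh^2(r/2)/(2\varepsilon^2)\rfloor$. If $n>N$, then $\Mis(\SPD_n,r,\varepsilon)\ge N$.

(ii) For every fixed $r\ge3$, the smallest size of a universal tangent space for $\ball_r\subset\SPD_n$ tends to infinity with $n$.
\end{theorem}

For the computational statement, let $\kappa=6n^3$. Call a distribution on labeled rational matrices \emph{admissible} if there are $P\in\SPD_n$ and a unit tangent vector $V$ at $P$ such that $yf_{P,V}(X)\ge1/(6n)$ on its support, and the eigenvalues of $P$ and of all the matrices $X$ lie in $[1/\kappa,\kappa]$. One may then take $r=\sqrt n\log\kappa$. Given $P$, the perceptron makes polynomially many mistakes. By Theorem~\ref{thm:symmetric}, polynomially many also suffice without $P$.

\begin{theorem}\label{thm:hard}
Suppose that a polynomial-time algorithm, given examples from any admissible distribution, finds with probability at least $3/4$ a classifier with error at most $1/4$. The classifier may be any function that can be evaluated in polynomial time. Then Blum integers can be factored, and RSA can be inverted, in probabilistic polynomial time.
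\end{theorem}

\textbf{Proof. }Kearns and Valiant~\cite{kearns} proved that these conclusions follow from any polynomial-time, distribution-free weak learner for polynomial-size deterministic finite automata on strings of length $\ell$, whatever the form of its hypotheses. We reduce that problem to ours. The data point will hold one graph and the reference point another, and the score will test connectivity in their union.

Let the automaton have state set $Q$, initial state $q_0$ and transition function $\Delta$. By padding and relabeling, we may assume that the learner knows $Q$ and $q_0$. Take vertices $(i,q)$ for $0\le i\le\ell$, vertices $(i,q,b)$ for $1\le i\le\ell$ and $b\in\{0,1\}$, and two sinks $+$ and $-$. Here $q$ ranges over $Q$. Let $n$ be the number of vertices.

The graph of a string $z\in\{0,1\}^\ell$ has the edges $(i-1,q)\to(i,q,z_i)$. The graph of the automaton has the edges $(i,q,b)\to(i,\Delta(q,b))$. It also joins $(\ell,q)$ to $+$ if $q$ is accepting, and to $-$ otherwise. The union is acyclic, and every vertex other than a sink has exactly one outgoing edge. Ignoring directions, it therefore consists of two trees. The vertex $v=(0,q_0)$ lies in the tree of the sink $y$, where $y$ is the label of $z$.

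Let $L_z$ and $L_A$ be the Laplacians of the two undirected graphs. With $\delta=1/\kappa$ and $h=e_--e_+$, put
\[
 X=\delta I+L_z,\quad P=\delta I+L_A,\quad V=e_vh^T+he_v^T .
\]
The eigenvalues of $X$ and $P$ lie in $[\delta,n+1]\subset[1/\kappa,\kappa]$, and $\|V\|_P\le\|V\|_F/\delta=12n^3$. Since $v$ is isolated in the graph of the automaton, $\tr W=2h^TP^{-1}e_v=0$. The matrix $X+tP$ is block diagonal with one block for each tree. So~\eqref{eq:resolvent} becomes
\[
 y\,f_{P,V}(X)=2\int_0^\infty\bigl((X+tP)^{-1}\bigr)_{v,y}\,dt .
\]
The integrand is nonnegative, because $X+tP$ is strictly diagonally dominant with nonpositive off-diagonal entries.

For $1\le t\le2$, the block containing $v$ is $(1+t)\delta I$ plus the Laplacian of a tree with edge weights at least $1$. A unit vector orthogonal to the constants has two entries that differ by at least $1/\sqrt n$. Applying Cauchy--Schwarz along the path between them shows that the nonzero eigenvalues of this Laplacian are at least $1/n^2$. Separating the constant eigenvector from the others gives
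\[
 \bigl((X+tP)^{-1}\bigr)_{v,y}\ge\frac1{3\delta n}-n^2=n^2 .
\]
Hence $yf_{P,V}(X)\ge2n^2$, and the margin is at least $1/(6n)$ after $V$ is normalized. The map $z\mapsto X$ is computable in polynomial time without knowledge of the transitions or the accepting states. It turns any distribution on strings labeled by the automaton into an admissible one. Composing it with the assumed algorithm gives the required learner. \done

\subsection{Manifolds without symmetry}
One might expect a curvature bound alone to imply Theorem~\ref{thm:symmetric}. The last result shows that an arbitrarily small perturbation of hyperbolic space can destroy every dimension-free guarantee.

\begin{theorem}\label{thm:pinched}
For every $r>0$ and $\delta\in(0,1)$ there is $\varepsilon>0$ with the following property. For each $N$ there is a Hadamard manifold of dimension $O(N)$, with sectional curvatures in $[-1-\delta,-1+\delta]$, that contains $N$ points for which Assumption~\ref{asp:margin} holds under every labeling. In particular, $\Mis(M,r,\varepsilon)\ge N$.
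\end{theorem}

\section{Conclusion}
In Poincar\'e balls and their products, one explicit kernel replaces the search for a reference point. The price is a factor $\Theta(1+\sqrt c\,r)$ in the squared feature norm. In general symmetric spaces an unknown reference point has a dimension-free statistical cost, but it can make learning intractable. Without symmetry, even the statistical cost grows with the dimension.

The results are theoretical, and we have not tested the kernel experimentally. We have not optimized the exponent in Theorem~\ref{thm:symmetric}. Theorem~\ref{thm:sharp} concerns linear representations, so it leaves open whether another kind of learner can remove the factor $1+\sqrt c\,r$ from Theorem~\ref{thm:perceptron} for all product spaces.

\newpage
\onecolumn
\appendix

\section*{Proof of Theorem~\ref{thm:sharp}}
By scaling we may take $c=1$ and assume $\|T_p\|\le1$ and $\|\Phi(x)\|\le L$. Since $L\ge r$, it suffices to prove $L^2\ge r^3/C$ for $r\ge8$. We show that reference points at different distances from the origin force $\Phi$ to have mass in disjoint frequency bands.

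Let $x(t)$ be the point at distance $r$ from the origin and at angle $t$. Fix an integer $b\in[2,r/2]$. Let $p$ be at distance $b$ and angle $0$, and let $w$ be the unit vector at $p$ in the direction of increasing angle. Then $s=\cosh d(p,x(t))=\cosh r\cosh b-\sinh r\sinh b\cos t$, and $f_{p,w}(x(t))=F(s)\sinh r\sin t$. Define $\gamma_\tau>0$ by
\[
 \cosh\gamma_\tau=1+\frac{\cosh(r-b)+\cosh\tau}{\sinh r\sinh b}.
\]
Using~\eqref{eq:F} and the identity $\sin t/(\cosh\gamma-\cos t)=2\sum_{m\ge1}e^{-m\gamma}\sin mt$, we obtain
\[
 f_{p,w}(x(t))=\sum_{m\ge1}a_m\sin mt,\qquad a_m=\frac2{\sinh b}\int_0^\infty e^{-m\gamma_\tau}d\tau .
\]
We have $\sinh y\ge e^y/3$ for $y\ge1$. For $\tau\le r-b$ this gives $\gamma_\tau^2/2\le\cosh\gamma_\tau-1\le18e^{-2b}$, so $\gamma_\tau\le6e^{-b}$. Hence $a_m\ge2e^{-6}re^{-b}$ for $m\le e^b$. The set $J_b$ of integers in $(e^{b-1},e^b]$ has at least $e^b/3$ elements, so $\sum_{m\in J_b}a_m\ge r/C$.

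Choose an integer $Q>e^b$ and rotate $(p,w)$ through the angles $t_j=2\pi j/Q$, $1\le j\le Q$. Each rotated score vanishes at the origin. By~\eqref{eq:universal} it equals $\ip{\theta_j}{\Phi(\cdot)}$ for some $\theta_j$ with $\|\theta_j\|\le1$. Project $\Phi$ onto the span of the finitely many vectors $\theta_j$ obtained for all $b$. This does not increase its norm, and it makes $t\mapsto\Phi(x(t))$ continuous. Put
\[
 \widehat\Phi(m)=\frac1{2\pi}\int_0^{2\pi}\Phi(x(t))e^{-imt}dt,\qquad \widehat\theta(m)=\frac1Q\sum_{j=1}^Q\theta_je^{imt_j}.
\]
With the inner product extended bilinearly, $\langle\theta_j,\widehat\Phi(m)\rangle=a_me^{-imt_j}/(2i)$, so $\langle\widehat\theta(m),\widehat\Phi(m)\rangle=a_m/(2i)$. The discrete Parseval identity gives $\sum_{m\in J_b}\|\widehat\theta(m)\|^2\le1$. By Cauchy--Schwarz,
\[
 \sum_{m\in J_b}\|\widehat\Phi(m)\|^2\ge\Bigl(\frac12\sum_{m\in J_b}a_m\Bigr)^2\ge r^2/C .
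\]
The sets $J_b$ are disjoint, and there are at least $r/4$ of them. Parseval's identity yields $L^2\ge\sum_m\|\widehat\Phi(m)\|^2\ge r^3/C$. \done

\section*{Proof of Theorem~\ref{thm:symmetric}}
\textbf{SPD matrices.} Let $X,P\in\ball_r$ have eigenvalues in $[1/\kappa,\kappa]$, and let $\|V\|_P\le1$. Put $D=X-I$. Since $|\lambda-1|\le\kappa|\log\lambda|$ on $[1/\kappa,\kappa]$, both $\|D\|_F$ and $\|P-I\|_F$ are at most $\kappa r$. Also $\|V\|_F\le\kappa$. Define the following functions of $\alpha\in[0,1]$:
\[
 A=((1-\alpha)I+\alpha P)^{-1},\quad B=((1-\alpha)X+\alpha P)^{-1},\quad S=AVA,\quad U=D-(1-\alpha)DBD .
\]
The matrices $A^{\pm1}$ and $B^{\pm1}$ have operator norm at most $\kappa$, and $\|S\|_F\le\kappa^3$. From $B^{-1}-A^{-1}=(1-\alpha)D$ we get
\begin{equation}\label{eq:U}
 U=A^{-1}BD=DBA^{-1},\qquad A-B=(1-\alpha)AUA .
\end{equation}
Write $f=f_{P,V}$. Substituting $t=\alpha/(1-\alpha)$ in~\eqref{eq:resolvent} gives
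\[
 f(X)-f(I)=\int_0^1\frac{\tr(V(A-B))}{1-\alpha}\,d\alpha=\int_0^1\tr(SU)\,d\alpha .
\]

Let primes refer to a second classifier $(P',V')$, and let the superscript $0$ refer to the reference point $I$. Since $A^{-1}-A'^{-1}=B^{-1}-B'^{-1}$, equation~\eqref{eq:U} gives
\[
 U(A'-A)U'=DB\,(A^{-1}-A'^{-1})\,B'D=D(B'-B)D .
\]
Using the other expressions for $U$ and $U'$ in~\eqref{eq:U}, we find
\[
 U-U'=(1-\alpha)\,U(A'-A)U'=(1-\alpha)\,A^{-1}B\;D(A'-A)D\;B'A'^{-1}.
\]
Thus $\|U-U'\|_F\le\kappa^4\|D(A-A')D\|_F$. Furthermore, $U'-U^0=(1-\alpha)D(B^0-B')D$, where $\|B^0-B'\|_F=\alpha\|B^0(P'-I)B'\|_F\le\kappa^3r$. Finally, $\|U^0\|_F=\|B^0D\|_F\le\kappa^2r$. We split
\[
 \tr(SU)-\tr(S'U')=\tr(S(U-U'))+\tr((S-S')U^0)+\tr((S-S')(U'-U^0))
\]
and obtain
\begin{equation}\label{eq:lipschitz}
 |f(X)-f'(X)|\le|f(I)-f'(I)|+\int_0^1\Bigl(\kappa^7\|D(A-A')D\|_F+|\tr((S-S')U^0)|+\kappa^3r\|D(S-S')D\|_F\Bigr)d\alpha .
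\end{equation}
Here $A$ and $S$ depend only on the classifier, while $D$ and $U^0$ depend only on $X$. The map $Z\mapsto DZD$ on $\R^{n\times n}$ has Hilbert--Schmidt norm $\|D\|_F^2\le\kappa^2r^2$, whatever the value of $n$.

Let $\mathcal S$ be the Hilbert space of absolutely continuous paths $Z:[0,1]\to\R^{n\times n}$ with squared norm $\|Z(0)\|_F^2+\int_0^1\|\dot Z\|_F^2\,d\alpha$. Evaluation of one matrix entry at $\alpha$ has squared norm $1+\alpha$. So if the linear maps $L_\alpha$ have Hilbert--Schmidt norm at most $b$, the operator $Z\mapsto(L_\alpha Z(\alpha))_\alpha$ from $\mathcal S$ to $L^2$ has squared Hilbert--Schmidt norm at most $2b^2$. From $\dot A=-A(P-I)A$ we get $\|A-I\|_{\mathcal S}\le\kappa^3r$ and $\|S\|_{\mathcal S}\le3\kappa^5$. On $\R\oplus\mathcal S\oplus\mathcal S$ define
\[
 \theta_f=\Bigl(\frac{f(I)}r,\ \frac{A-I}{\kappa^3r},\ \frac S{3\kappa^5}\Bigr),\qquad
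 \Gamma_X(z,Y,Z)=2\bigl(rz,\ \kappa^{10}r\,DYD,\ 3\kappa^5\tr(ZU^0),\ 3\kappa^8r\,DZD\bigr),
\]
where the last three components of $\Gamma_X$ are measured in $L^2$. Then $\|\theta_f\|^2\le3$. By~\eqref{eq:lipschitz} and Cauchy--Schwarz, $|f(X)-f'(X)|\le\|\Gamma_X(\theta_f-\theta_{f'})\|$. Also
\[
 \|\Gamma_X\|_{\mathrm{HS}}^2\le4\bigl(r^2+2\kappa^{24}r^6+18\kappa^{14}r^2+18\kappa^{20}r^6\bigr)\le80\,\kappa^{24}r^2(1+r^4).
\]
Lemma~\ref{lma:gaussian} proves the second assertion of the theorem. One may always take $\kappa=e^r$, so $\Mis(\SPD_n,r,\varepsilon)\le Ce^{Cr}r^2/\varepsilon^2$.

\textbf{Other symmetric spaces.} Rescale so that $c=1$. We use the following structure theory~\cite{helgason,eberlein}. The space $(M,g)$ is a product of a Euclidean space and irreducible symmetric spaces $M_j$ of noncompact type. The Lie algebra of the isometry group of $M_j$ can be realized by real matrices so that it is closed under transposition. Any such realization identifies $M_j$ with a totally geodesic submanifold through $I$ of an SPD manifold. The metric of $M_j$ equals $s_jg_j$, where $g_j$ is the induced metric and $s_j>0$ is a constant. By homogeneity we may assume that the origin corresponds to $I$.

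We claim that the realization can be chosen so that some sectional curvature of $g_j$ is at most $-c_*$, for an absolute constant $c_*>0$. By Cartan's classification, the Lie algebra is either one of finitely many exceptional algebras or belongs to one of the families
\[
 \mathfrak{sl}(m,\R),\ \mathfrak{sl}(m,\mathbb C),\ \mathfrak{sl}(m,\mathbb H),\ \mathfrak{sp}(m,\R),\ \mathfrak{sp}(m,\mathbb C),\ \mathfrak{so}(m,\mathbb C),\ \mathfrak{so}^*(2m),\ \mathfrak{so}(m,m'),\ \mathfrak{su}(m,m'),\ \mathfrak{sp}(m,m').
\]
Fix one realization of each exceptional algebra. For the families, use the defining matrices written over $\R$. Every simple noncompact member of a family contains one fixed small noncompact simple member, as a block padded with zeros. For example, $\mathfrak{so}(m,m')$ contains $\mathfrak{so}(2,1)$. So $(M_j,g_j)$ contains an isometric, totally geodesic copy of one of finitely many fixed nonflat spaces. This proves the claim. Since the curvature of $s_jg_j$ is at least $-1$, it follows that $s_j\ge c_*$.

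Now embed $M$ in one SPD manifold by block diagonal matrices, repeating the block of $M_j$ exactly $\lceil s_j\rceil$ times and using positive diagonal matrices for the Euclidean factor. The image is totally geodesic, and the induced metric $g'$ satisfies $g\le g'\le(1+1/c_*)g$. The two metrics differ by a constant on each factor, so they have the same logarithmic maps. A linear functional on $T_pM$ of $g$-norm at most $1$ has $g'$-norm at most $1$. Hence data that satisfies Assumption~\ref{asp:margin} in $M$ satisfies it in the SPD manifold, with the same margin and with radius $r\sqrt{1+1/c_*}$. The bound for SPD matrices completes the proof. \done

\section*{Proof of Theorem~\ref{thm:spdlower}}
Both parts rest on one explicit family of scores. Let $e_0,\dots,e_{n-1}$ be the standard basis of $\R^n$, and let $u,\xi$ be unit vectors orthogonal to $e_0$. With $\lambda=e^r$ and $v=(e_0+\xi)/\sqrt2$, put
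\[
 X_\xi=I+(\lambda-1)vv^T,\qquad P_u=I+(\lambda^{-1}-1)uu^T,\qquad W_u=(ue_0^T+e_0u^T)/\sqrt2 .
\]
Both $X_\xi$ and $P_u$ are at distance $r$ from $I$, and $\|W_u\|_F=1$. Let $f_u$ be the score given by $P_u$ and $W_u$. Then $f_u(I)=0$, and we claim that
\begin{equation}\label{eq:family}
 f_u(X_\xi)=\varphi(\beta\ip u\xi),\qquad\text{where}\quad\varphi(z)=\frac{2\sinh^{-1}(z)}{\sqrt{1+z^2}},\quad\beta=\frac{\sinh(r/2)}{\sqrt2}.
\end{equation}
Write $v=au+bv'$, where $v'$ is a unit vector orthogonal to $u$, $a=\ip u\xi/\sqrt2$ and $b=\sqrt{1-a^2}$. Let $z=a\sinh(r/2)=\beta\ip u\xi$. The matrix $E=P_u^{-1/2}X_\xi P_u^{-1/2}$ is the identity on the orthogonal complement of $u$ and $v'$. In the basis $u,v'$, its remaining block has determinant $\lambda^2$, trace $2\lambda(1+2z^2)$ and off-diagonal entry $E_{12}=2\lambda zb$. The eigenvalues of the block are therefore $\lambda e^{\pm\omega}$ with $\omega=2\sinh^{-1}(z)$, and $(\log E)_{12}=E_{12}\,\omega/(\lambda\sinh\omega)$. Since $\ip{v'}{e_0}=1/(\sqrt2\,b)$, we get $f_u(X_\xi)=(\log E)_{12}/b=2z\omega/\sinh\omega=\varphi(z)$, as claimed.

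\textbf{Part (i).} Assume $N\ge1$, and note that $N=\lfloor\beta^2/\varepsilon^2\rfloor$. Take the points $X_{e_1},\dots,X_{e_N}$. For a labeling $\sigma\in\{\pm1\}^N$, take $u=\sum_i\sigma_ie_i/\sqrt N$. Then $\sigma_if_u(X_{e_i})=\varphi(\beta/\sqrt N)$, and $\varepsilon\le\beta/\sqrt N\le\sqrt2\,\varepsilon\le1$. Since $\varphi(z)\ge z$ on $[0,1]$, every labeling is realized with margin $\varepsilon$. An adversary can thus force $N$ mistakes.

\textbf{Part (ii).} Suppose that universal tangent spaces of size at most $L$ exist for infinitely many $n$. By~\eqref{eq:universal} and~\eqref{eq:family}, $\varphi(\beta\ip u\xi)=\ip{\theta_u}{\Phi(X_\xi)}$ with $\|\theta_u\|\le1$ and $\|\Phi(X_\xi)\|\le L$. For any points $u_1,\dots,u_Q$ of the sphere $S^{n-2}$, the matrix $Q^{-1}(\varphi(\beta\ip{u_i}{u_j}))_{i,j}$ then has trace norm at most $L$. Partition the sphere into small cells of equal measure and use the lower semicontinuity of the trace norm. It follows that the integral operator with kernel $\varphi(\beta\ip u\xi)$, for the uniform probability measure, has trace norm at most $L$. By the Funk--Hecke formula this means that
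\[
 \varphi(\beta t)=\sum_{m\ge0}a_{m,n}\,C_{m,n}(t),\qquad\sum_m|a_{m,n}|\le L,
\]
where the $C_{m,n}$ are the Gegenbauer polynomials of $S^{n-2}$, normalized by $C_{m,n}(1)=1$.

We now let the dimension grow, following Schoenberg~\cite{schoenberg}. Laplace's formula states that $C_{m,n}(t)=\mathbb E\,(t+i\sqrt{1-t^2}\,Y_n)^m$, where $Y_n$ is one coordinate of a uniform point of $S^{n-3}$. The functions $h_n(z)=\sum_ma_{m,n}z^m$ are bounded by $L$ on the closed unit disk, and
\[
 \varphi(\beta t)=\mathbb E\,h_n\bigl(t+i\sqrt{1-t^2}\,Y_n\bigr).
\]
By Montel's theorem, a subsequence of the $h_n$ converges locally uniformly to a bounded holomorphic function $h$ on the open unit disk. Since $Y_n\to0$ in probability, $h(t)=\varphi(\beta t)$ for $-1<t<1$. Hence $h(z)=\varphi(\beta z)$ for $|z|<1/\beta$, where $\beta>1$ because $r\ge3$. But $\varphi(\beta z)$ is unbounded as $z\to i/\beta$, a contradiction. \done

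\section*{Proof of Theorem~\ref{thm:pinched}}
We use one reference point for each labeling. A small bump in the metric then bends each geodesic from a reference point to a data point in the required direction.

\textbf{The configuration.} By a standard volume argument there are unit vectors $\xi_\sigma\in\R^{n'}$, indexed by $\sigma\in\{\pm1\}^N$, with pairwise inner products at most $1/2$ and $n'=O(N)$. Work in the Poincar\'e ball of $\R^{N+1}\oplus\R^{n'}$, with metric $g$, and let $e_0,\dots,e_N$ be the standard basis of the first summand. Put $x_i=\tanh(r/2)e_i$ for $1\le i\le N$, and $p_\sigma=\tanh(r/2)\xi_\sigma$. These points are at distance $r$ from the origin.

The geodesic segments $\gamma_{\sigma,i}$ from $p_\sigma$ to $x_i$ have a common length $l=l(r)$ and lie in the totally geodesic hyperplane orthogonal to $e_0$. The segment $\gamma_{\sigma,i}$ lies in the cone generated by $e_i$ and $\xi_\sigma$. Its midpoint is $m_{\sigma,i}=\mu(e_i+\xi_\sigma)$ for some $\mu=\mu(r)>0$. The Euclidean distance from this midpoint to any of the other cones is at least $\mu\sqrt3/2$, and hyperbolic distance is at least twice Euclidean distance. Put $4\rho=\min\{\mu,l/2\}$. Each midpoint is then at distance at least $4\rho$ from all other segments and from all endpoints.

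\textbf{The metric.} Let $z_{\sigma,i}$ be the point at distance $\rho/2$ from $m_{\sigma,i}$ in the direction $\sigma_ie_0$. Fix a smooth nondecreasing function $\chi$ on $[0,\infty)$ that is constant near $0$, vanishes on $[\rho,\infty)$, and has $\chi'(\rho/2)>0$. For a small $\alpha>0$ define
\[
 \phi_{\sigma,i}=\chi(d(\cdot,z_{\sigma,i})),\qquad g_\alpha=\exp\Bigl(2\alpha\sum_{\sigma,i}\phi_{\sigma,i}\Bigr)\,g .
\]
The support of $\phi_{\sigma,i}$ lies within distance $3\rho/2$ of $m_{\sigma,i}$, so the supports are disjoint. The Hessian of a bump has eigenvalues $\chi''(d)$ and $\chi'(d)\coth d$. Its value, its gradient and the operator norm of its Hessian are thus bounded in terms of $\chi$ alone. For a $g$-orthonormal pair $v,v'$, the sectional curvature of $e^{2\psi}g$ is
\[
 e^{-2\psi}\bigl(-1-\nabla^2\psi(v,v)-\nabla^2\psi(v',v')+(\partial_v\psi)^2+(\partial_{v'}\psi)^2-\|\nabla\psi\|^2\bigr).
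\]
So the curvatures of $g_\alpha$ lie in $[-1-\delta,-1+\delta]$ for all $\alpha$ below a threshold that depends only on $r$ and $\delta$. The metric is complete, so it defines a Hadamard manifold. Since $\chi\le0$, distances do not increase, and all $x_i$ and $p_\sigma$ remain in $\ball_r$.

\textbf{The deflection.} Fix $(\sigma,i)$, and first keep only the bump $\phi=\phi_{\sigma,i}$. The three-dimensional ball spanned by $\sigma_ie_0$, $e_i$ and $\xi_\sigma$ is the fixed set of an isometric reflection of $e^{2\alpha\phi}g$, so it is totally geodesic. Up to an orthogonal map, this ball, its metric and its two marked points do not depend on $N$, $\sigma$ or $i$. By the implicit function theorem, its geodesic from $p_\sigma$ to $x_i$, parametrized on $[0,l]$, depends smoothly on $\alpha$ near $0$.

Let $\nu$ be the unit normal of the hyperplane in the direction $\sigma_ie_0$. It is parallel along $\gamma_{\sigma,i}$. Let $y(t)$ be the $\nu$-component of the variation field at $\alpha=0$. The geodesic equation of $e^{2\psi}g$ is $\nabla_{\dot\gamma}\dot\gamma=\|\dot\gamma\|^2\nabla\psi-2(\partial_{\dot\gamma}\psi)\dot\gamma$. Linearizing it with $\psi=\alpha\phi$ gives
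\[
 y''-y=\partial_\nu\phi,\quad y(0)=y(l)=0,\qquad\text{and hence}\qquad y'(0)=-\int_0^l\frac{\sinh(l-t)}{\sinh l}\,\partial_\nu\phi(\gamma_{\sigma,i}(t))\,dt .
\]
The center $z_{\sigma,i}$ lies strictly on the $\nu$ side of the hyperplane, so $\partial_\nu d(\cdot,z_{\sigma,i})<0$ along the segment. Thus $\partial_\nu\phi\le0$ there, with strict inequality at the midpoint, and $y'(0)>0$. Consequently $\ip{\log_{p_\sigma}(x_i)}{\nu}=\alpha l\,y'(0)+O(\alpha^2)$.

Fix $\alpha=\alpha(r,\delta)>0$ below the curvature threshold, and so small that this inner product is a positive number $\varepsilon$ and the perturbed geodesic stays within distance $\rho$ of $\gamma_{\sigma,i}$. That geodesic avoids all other bumps, so it is also a geodesic of $g_\alpha$. Geodesics between two points of a Hadamard manifold are unique, so it determines $\log_{p_\sigma}(x_i)$ for $g_\alpha$. Let $w_\sigma$ be the unit vector at $p_\sigma$ in the direction $e_0$. Then $\sigma_if_{p_\sigma,w_\sigma}(x_i)=\varepsilon$ for all $\sigma$ and $i$, and $\varepsilon$ does not depend on $N$. \done

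\end{document}
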